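\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\sz}[1]{[\![#1]\!]}

\begin{document}

\title{Sum Capacity of the Symmetric Gaussian Half-Duplex MAC with Generalized Feedback in the Limit of Many Weakly Linked Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the many-user limit of the sum capacity of the Gaussian half-duplex multiple access channel with generalized feedback (MAC-GF). There are $m$ users, with unit direct gains, a common inter-user gain $a$, independent unit noises and total power $P$. They follow a predetermined schedule in which, at each time, either one user or all users transmit. If $ma^2\to s\in(0,\infty)$ and each user has at least half of the average power, the sum capacity converges to the concave envelope in $P$ of
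\[
\max\Big\{\tfrac12\log(1+P),\ \tfrac14\log\big(1+2P+s(\sqrt{1+2P}-1)^2\big)\Big\}.
\]
The limit is achieved in $m+1$ time slots by amplify-forward relaying, with no decoding at the users. The matching outer bound allows any division of the power, nonlinear encoders and any number of rounds of interaction. It shows that every code reduces to a linear relaying scheme once side information of small rate is given to the destination. The formula also gives the exact value of $s$ above which cooperation increases the limiting sum capacity.
\end{abstract}

\section{Introduction}

\IEEEPARstart{U}{sers} that share a wireless uplink overhear one another, and they can use what they hear to transmit coherently. In a large network, each user may hear very little while all of them together hear a great deal. The information is then present in the network, but no user can decode it. We ask how much sum rate half-duplex users can extract from it.

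The multiple access channel with generalized feedback (MAC-GF) was studied by Willems et al. \cite{willems} and applied to wireless cooperation by Sendonaris et al. \cite{sea}. Abu Al Haija and Vu \cite{av} formulate its half-duplex version for $m$ users: the users take turns in $m$ slots and transmit together in a last slot. They give a decode-forward (DF) region and an outer bound, and observe that the two move apart as $m$ grows. The reason is that DF is limited by a single listener, whereas the outer bound pools all listeners. They leave the $m$-user problem open. For two users, the DF rates are optimized in \cite{av2}, and Tuninetti \cite{tun} finds the capacity within a constant gap. Outer bounds based on dependence balance \cite{hw} are given by Tandon and Ulukus \cite{tu} and, for any number of users, by Gohari and Kramer \cite{gk}.

The closest results for large networks concern a single source with dedicated relays. Gastpar and Vetterli \cite{gv} show that amplify-forward (AF) relaying is asymptotically optimal in regimes where it meets the cut-set bound. Niesen and Diggavi \cite{nd} show that bursty AF is within $1.8$ bits and a factor of $14$ of the capacity of the symmetric diamond network, for any number of relays. For one relay, Liu and \"Ozg\"ur \cite{lo} and El Gamal et al. \cite{egn} obtain converses stronger than the cut-set bound.

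In this paper, we consider the symmetric Gaussian channel with fixed total power, and let the combined squared gain $ma^2$ of the listeners tend to a constant $s$. We keep the transmit and receive states of \cite{av}, but allow them in any predetermined order. In this regime the DF scheme of \cite{av} gives no gain over the classical MAC, while its outer bound allows the power to be multiplied by $1+s$. We find the limit of the sum capacity in closed form when each user has at least half of the average power. To our knowledge, this limit was not known for any $s>0$.

The coding scheme combines known ideas: two-letter linear relaying, in which the source keeps transmitting while it is relayed \cite{nbk,emz}, and bursty operation \cite{schein,nd}. The main contribution is the converse. It must exclude quantization and structured codes whose block length is arbitrarily large compared with $m$. It must also handle feedback, since every relay is a source whose transmissions depend on what it has heard and affect what the others hear.

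The proof borrows several tools. Conditional independence of the users given a transcript is the idea behind dependence balance \cite{hw}. Reverse hypercontractivity was used for relay converses in \cite{lo}, and transportation inequalities for interference converses in \cite{pw}. Removing correlations through a weak Gaussian observation is a standard device; see \cite{eldan}. The projection argument in Lemma 3 is in the spirit of the variance-drop method of \cite{abbn}.

Section II defines the channel. Section III gives the coding scheme and Section IV the outer bound. Section V states the limiting sum capacity and compares it with the bounds of \cite{av}. Section VI concludes, and the appendices prove the outer bound.

\section{Channel Model}

User $j\in[1:m]$ has a message $W_j$ of rate $R_j$ for a common destination. The messages are independent and uniform. Each of the $n$ channel uses is in one of $m+1$ states. In state $j\le m$, user $j$ transmits and the others listen:
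\begin{align}
Y_i=X_{ji}+Z_i,\qquad V_{li}=aX_{ji}+Z_{li}\quad(l\ne j).
\end{align}
In state $m+1$, all users transmit and none listens:
\begin{align}
Y_i=\sum_{j=1}^mX_{ji}+Z_i.
\end{align}
Here $a>0$, $Y_i$ is received by the destination, and $V_{li}$ is received by user $l$. All noises are independent $N(0,1)$.

The sequence of states is part of the code. It does not depend on the messages or the noises, and it is otherwise arbitrary. The schedule of \cite{av} visits the states once, in order. The input $X_{ji}$ is any function of $W_j$ and of what user $j$ has received before time $i$, subject to $\sum_i\E X_{ji}^2\le nP_j$. The sum capacity $C_m$ is the supremum of the sum rates achievable with vanishing average error probability.

We study $C_m$ when
\begin{align}\label{regime}
m\to\infty,\qquad ma^2\to s\in(0,\infty),\qquad \sum_{j=1}^mP_j=P\in(0,\infty).
\end{align}
Thus $n\to\infty$ is taken before $m\to\infty$. Logarithms are natural and $C(x)=\frac12\log(1+x)$. Define
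\begin{align}
\snr_s(E)=E+s(\sqrt{1+E}-1)^2,\qquad
\Phi_0(s,p)=\max\Big\{C(p),\ \tfrac12C\big(\snr_s(2p)\big)\Big\},
\end{align}
and let $\Phi(s,\cdot)$ be the least concave majorant of $\Phi_0(s,\cdot)$ on $[0,\infty)$. The function $\Phi$ is nondecreasing in both arguments. It is continuous for $s,p>0$, because it is concave in $p$ and $\Phi(s',p)\le\Phi(s,p)+\frac14\log(s'/s)$ for $s'\ge s$.

\section{Coding Scheme with Amplify-Forward (AF) Relaying}

\textbf{Theorem 1.} \emph{Under (\ref{regime}), if $P_j\ge P/(2m)$ for all $j$, then $\liminf C_m\ge\Phi(s,P)$. The $m+1$ slots of \cite{av} suffice.}

We first optimize a channel with two uses and then build the scheme from it.

\subsection{A Channel with Two Uses}
For $\nu\ge0$ and independent standard normal $\zeta,Z_1,Z_2$, consider
\begin{align}\label{pair}
Y_1=x_1+Z_1,\qquad Y_2=x_2+\sqrt\nu\,(\sqrt s\,x_1+\zeta)+Z_2,
\end{align}
with energy $E=\E x_1^2+\E x_2^2+\nu$. After the noise is whitened, the squared singular values $\mu_+\ge\mu_-$ of the channel satisfy
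\begin{align}\label{eig}
\mu_+\mu_-=\frac1{1+\nu},\qquad \frac1{\mu_+}+\frac1{\mu_-}=2+(1+s)\nu .
\end{align}
Equivalently, they solve $(\mu-1)^2=\nu\mu(1+s-\mu)$. As $\nu$ ranges over $[0,\infty)$, the number $y=1+s-\mu_+$ ranges over $(0,s]$. A single symbol sent along the stronger direction has signal-to-noise ratio
\begin{align*}
\mu_+(E-\nu)=(1+s)E+2s-(1+E)y-s^2/y .
\end{align*}
This is largest at $y=s/r$, where $r=\sqrt{1+E}$. Hence
\begin{align}\label{opt}
\max_\nu\mu_+(E-\nu)=\snr_s(E),\quad\text{attained at}\quad
\nu=\frac{s(r-1)^2}{r+s(r-1)}\le r-1\le\frac E2 .
\end{align}

\subsection{Coding Scheme}
A \emph{direct mode} takes one channel use and energy $p$, and carries $C(p)$ nats. A \emph{relay mode} takes two uses of (\ref{pair}) and energy $E$. Its inputs are $(x_1,x_2)=(b_1\xi,b_2\xi)$, where $\xi$ has unit power and $(b_1,b_2,\nu)$ attains (\ref{opt}). It carries $C(\snr_s(E))$ nats.

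Fix $R<\Phi(s,P)$. Some finite time-sharing of modes, with a little idle time, has rate above $R$ and average power $P_{\rm o}+P_{\rm r}<P$. Here $P_{\rm r}$ is the part due to the terms $\nu$. By (\ref{opt}), $P_{\rm r}<P/2$.

\subsubsection{Codebook generation}
Give user $j$ the fraction
\[
\theta_j=\frac{P_j-P_{\rm r}/m}{P-P_{\rm r}}
\]
of the symbols of each mode. These fractions are positive and sum to one. Each user splits its message among the modes and uses a unit-power point-to-point Gaussian channel code for each.

\subsubsection{Encoding}
User $j$ sends its direct symbols in slot $j$. For a relayed symbol $\xi$, it sends $b_1\xi$ in slot $j$, and $b_2\xi$ at a time in slot $m+1$ reserved for that symbol. At that time every other user sends $\sqrt{\nu/m}$ times its observation of $b_1\xi$.

User $j$ spends power at most $\theta_jP_{\rm o}+P_{\rm r}/m+O(m^{-2})$. This is below $P_j$ for large $m$, because the margin $\theta_j(P-P_{\rm o}-P_{\rm r})$ is at least a positive constant times $1/m$.

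\subsubsection{Decoding}
The destination combines its two observations of each relayed symbol. The second has signal coefficient $b_2+(m-1)a\sqrt{\nu/m}\,b_1$ and noise variance $1+\nu(m-1)/m$. These converge to the values in (\ref{pair}). Hence $R$ is achievable for all large $m$, which proves Theorem 1.

\section{Outer Bound}

\textbf{Theorem 2.} \emph{Under (\ref{regime}), for any division of $P$ among the users, $\limsup C_m\le\Phi(s,P)$.}
\begin{proof}
See Appendix C, which uses the lemmas of Appendices A and B.
\end{proof}

The proof divides the users at random into many groups and reveals one group to the destination. From that group the destination computes a matrix $A$, which describes the average linear response of a user to its receiver noise. Each remaining group's signal in state $m+1$ is written as this linear response plus a residual.

Three facts are then proved about the residuals. First, their energy and that of the linear response together essentially obey the power constraint. Second, after slight smoothing they are nearly independent of the averaged receiver noise, so they cannot cancel or describe it. Third, the smoothed residuals of different groups are nearly independent given side information of small rate, so they cannot combine coherently. What remains is a matrix version of (\ref{pair}).

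\subsubsection*{Remark 1}
The derivation in \cite[Appendix C]{av} takes a user's input in its own slot to be a function of its message alone. Theorem 2 does not need this restriction. All its error terms are uniform in the block length and in the number of rounds.

\section{Sum Capacity in the Many-User Limit}

Theorems 1 and 2 give the main result.

\textbf{Theorem 3.} \emph{For the channel of Section II under (\ref{regime}), if $P_j\ge P/(2m)$ for all $j$, then}
\begin{align}
\lim_{m\to\infty}C_m=\Phi(s,P).
\end{align}

\subsection{The Threshold for a Cooperation Gain}

\textbf{Corollary 1.} \emph{The limit in Theorem 3 exceeds the classical MAC sum capacity $C(P)$ if and only if $s>s^*(P)$, where}
\begin{align}\label{thr}
s^*(P)=\inf_{E>0}\frac{(1+P)^2\exp\big(\frac{E-2P}{1+P}\big)-1-E}{(\sqrt{1+E}-1)^2}.
\end{align}
\emph{Moreover, $1\le s^*(P)\le\frac14(1+\sqrt{1+2P})^2$, and $s^*(P)/P\to1/e$ as $P\to\infty$.}

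\begin{proof}
We have $\Phi(s,P)=C(P)$ exactly when the tangent to $C$ at $P$ lies above $\Phi_0(s,\cdot)$. With $E=2p$, this condition is $s\le s^*(P)$. Since the tangent lies above $C$, the numerator in (\ref{thr}) is at least $(1+E/2)^2-1-E=E^2/4$. This is at least the denominator, so $s^*\ge1$. Taking $E=2P$ gives the upper bound.

Taking $E=1+P$ gives $\limsup s^*/P\le1/e$. Conversely, the denominator is at most $E$. Using $e^x\ge ex$, the ratio is at least $(1+P)/e-2$ for $E\ge1$. For $E<1$ it is at least $(1+P)^2e^{-2}-2$.
\end{proof}

\subsubsection*{Remark 2}
As $P\to0$, $s^*(P)\to1$. At low power, cooperation therefore starts to help when the listeners \emph{together} hear a user as well as the destination does.

\subsection{Comparison with the Decode-Forward Region and Its Outer Bound}
Let $P_j=P/m$. For $a\le1$, the first constraint of \cite[Theorem 4]{av}, applied to the set of all users, limits the DF sum rate to $C(P)$.

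The outer bound of \cite[Theorem 5]{av} admits sum rates approaching $C((1+s)P)$. To see this, give the last slot a duration $\epsilon$ and let all users send the same Gaussian signal in it. Divide the remaining time equally, at power $P$. The constraints that contain the unconditioned last slot are at least $\epsilon C(mP)\to\infty$. The other constraints allow each user the rate $\frac{1-\epsilon}{m}C((1+(m-1)a^2)P)$.

This bound is loose for all $s,P>0$. Indeed, $\Phi_0(s,p)<C((1+s)p)$ for $p>0$, so the tangent to the latter at $P$ exceeds $\Phi_0(s,\cdot)$ by a positive constant. Table I gives examples.

\begin{table}[h]
\centering
\caption{Limiting sum rates in bits per channel use for $P=1$.}
\begin{tabular}{|c|c|c|c|}
\hline
$s$ & Classical MAC, $C(P)$ & Sum capacity, $\Phi(s,P)$ & $C((1+s)P)$\\
\hline
1 & 0.500 & 0.500 & 0.792\\
10 & 0.500 & 0.766 & 1.792\\
100 & 0.500 & 1.456 & 3.336\\
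\hline
\end{tabular}
\end{table}

\section{Conclusion}
We have found the limiting sum capacity of the symmetric Gaussian half-duplex MAC-GF when the total power is fixed, the combined inter-user gain converges, and each user has at least half of the average power. Time-sharing between direct transmission and two-letter AF is optimal. Decoding, quantization and additional rounds give no further gain in the limit. The result does not cover unequal gains, message-dependent schedules, or states in which several users transmit while others listen.

\appendices

\section{The Linear Relaying Channel}
We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. For a vector, $\Var\xi=\E|\xi-\E\xi|^2$ and $\Var(\xi|\Pi)=\E|\xi-\E[\xi|\Pi]|^2$.

\textbf{Lemma 1.} \emph{Let $M$ be an $n_2\times n_1$ matrix and $n=n_1+n_2$. Let $\zeta$ and $Z$ be independent standard normal vectors, independent of $(x_1,x_2)$, and let $Y=(x_1,\ x_2+M(\sqrt s\,x_1+\zeta))+Z$. Then}
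\[
I(x_1,x_2;Y)\le n\,\Phi\Big(s,\frac{\Var x_1+\Var x_2+|M|^2}{n}\Big).
\]

\begin{proof}
Center the inputs. The singular value decomposition of $M$ splits the channel into parallel copies of (\ref{pair}), with $\sum\nu=|M|^2$, and scalar Gaussian channels. Fix $\lambda>0$ and put $\Lambda=\sup_p\{\Phi_0(s,p)-\lambda p\}$. For a scalar channel, information minus $\lambda$ times energy is at most $\Lambda$. For a pair it is at most
\[
\chi(\nu)=\omega(\mu_+)+\omega(\mu_-)-\lambda\nu,\qquad \omega(\mu)=\max_{p\ge0}\{C(\mu p)-\lambda p\}.
\]
Here $\omega(\mu)=0$ for $\mu\le2\lambda$, and $\omega(\mu)=\frac12\log\frac{\mu}{2\lambda}-\frac12+\frac\lambda\mu$ otherwise.

Clearly $\chi(0)\le2\Lambda$. If $\mu_-\le2\lambda$, then $\chi(\nu)\le2\Lambda$ by (\ref{opt}). The remaining set $\{\nu>0:\mu_->2\lambda\}$ is open and bounded. On it, (\ref{eig}) gives $\chi(\nu)=\text{const}-\frac12\log(1+\nu)+\lambda s\nu$, which is convex. On each of its components, $\chi$ is therefore bounded by its values at the endpoints, and these are at most $2\Lambda$. Summing over the parallel channels and taking the infimum over $\lambda$ proves the lemma.
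\end{proof}

\section{Two Lemmas on Gaussian Noise}
The letter $N$, with or without indices, denotes a standard normal vector independent of the signals to which it is added. Let $\gamma$ be the standard normal law, and put $\DD(\xi|\Pi)=\E D(P_{\xi|\Pi}\|\gamma)$. We use three published results.

\begin{itemize}
\item \emph{I-MMSE relation} \cite{gsv}. If $\E|\xi|^2<\infty$, then $I(\xi;\sqrt t\,\xi+N|\Pi)=\frac12\int_0^t\Var(\xi|\Pi,\sqrt u\,\xi+N)\,du$.
\item \emph{Talagrand's inequality} \cite{tal}, applied conditionally. On an extended probability space there is $\xi^*\sim\gamma$, independent of $\Pi$, with $\E|\xi-\xi^*|^2\le2\DD(\xi|\Pi)$. In particular, $\E|\E[\xi|\Pi]|^2\le2\DD(\xi|\Pi)$.
\item \emph{Borell's reverse hypercontractivity} \cite{borell}, with exponents $\frac12$ and $0$. If $\ell$ is positive and bounded and $N,N'$ are independent, then
\begin{align}\label{borell}
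\E\log\E\big[\ell\big((N+N')/\sqrt2\big)\,\big|\,N\big]\ge2\log\E\sqrt{\ell(N)} .
\end{align}
\end{itemize}

For a random vector $e$ and side information $\Pi$, define $\sz{e}=\E\operatorname{tr}\big(\E[ee^T|\Pi]^{1/2}\big)$. Given $\Pi$, the trace is the nuclear norm of the map $v\mapsto\E[ev|\Pi]$ on $L^2$. Hence $\sz{\cdot}$ obeys the triangle inequality, and
\begin{align}\label{size}
\sz{Me}\le(\E|M|^2\,\E|e|^2)^{1/2}
\end{align}
for every matrix $M$ determined by $\Pi$, including the identity.

\textbf{Lemma 2.} \emph{For $\tau>0$, $I(e;e+\tau N|\Pi)\le\sz e/\tau$. If $Z\sim\gamma$ in $\mathbb R^n$ is independent of $(W,S,e,\Pi)$, then}
\[
I(W;S+Z|\Pi)\le I(W;S+e+Z|\Pi)+\tfrac32\,n\,(\sz e/n)^{2/3}.
\]

\begin{proof}
The first claim follows from the Gaussian log-determinant bound and $C(x)\le\sqrt x$. For the second, condition throughout on $\Pi$. The vector $S+Z$ is a function of $(S+Z+\tau N,N)$, and $S+Z+\tau N$ is a function of $(S+e+Z,e-\tau N)$. The chain rule gives
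\begin{align*}
I(W;S+Z)&\le I(W;S+Z+\tau N)+I(N;Z+\tau N)\\
&\le I(W;S+e+Z)+I(e;e-\tau N)+n\tau^2/2 .
\end{align*}
Take $\tau=(\sz e/n)^{1/3}$.
\end{proof}

The next lemma is the source of linearity in the converse. Its constants do not depend on the dimensions.

\textbf{Lemma 3.} \emph{Let $(\zeta_j,\xi_j)$, $j\in[1:k]$, be independent pairs of random vectors with}
\[
\Delta=\sum_j\big(2D(P_{\zeta_j}\|\gamma)+\Var\xi_j\big)<\infty .
\]
\emph{Put $\bar\zeta=k^{-1/2}\sum_j\zeta_j$, $S=\sum_j\xi_j+N$ and $B=k^{-1/2}\sum_j\Cov(\zeta_j,\xi_j)$. Then}
\[
\E[\bar\zeta|S]=\E\bar\zeta+(B+B')\,\E[N|S]+e
\]
\emph{for a deterministic matrix $B'$ with $\|B'\|_*\le\Delta k^{-1/4}$ and a vector $e$ with $\E|e|^2\le4\Delta k^{-1/2}$.}

\begin{proof}
Center the $\xi_j$. Let $\tau=k^{-1/2}$ and write $N=\sqrt\tau N_1+\sqrt{1-\tau}N_2$, with $N_1,N_2$ independent. Put $\psi_j=\E[\zeta_j|\xi_j+\sqrt\tau N_1]$. By Talagrand's inequality and the Gaussian channel bound,
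\[
\E|\psi_j|^2\le2D(P_{\zeta_j}\|\gamma)+2I(\zeta_j;\xi_j+\sqrt\tau N_1)\le2D(P_{\zeta_j}\|\gamma)+\Var(\xi_j)/\tau .
\]
Thus $\sum_j\E|\psi_j|^2\le\Delta/\tau$. The vector $S$ is $\xi_j+\sqrt\tau N_1$ plus a term independent of $(\zeta_j,\xi_j,N_1)$. Hence $\E[\bar\zeta|S]=\E[\bar\psi|S]$, where $\bar\psi=k^{-1/2}\sum_j\psi_j$.

Let $\Psi=\E[\bar\psi|N_1]$. The $\psi_j$ are independent given $N_1$, so $\E|\bar\psi-\Psi|^2\le\Delta/(k\tau)$. By Cauchy--Schwarz, $\E|\Psi|^2\le\Delta/\tau$.

Next, $\E[\Psi|S]=\E[\E[\Psi|N]|S]$. Conditioning on $N$ multiplies the Hermite component of $\Psi$ of degree $d$ by $\tau^{d/2}$. Therefore
\[
\E[\Psi|N]=\E\bar\zeta+\sqrt\tau\,\E[\Psi N_1^T]\,N+e',\qquad \E|e'|^2\le\tau^2\E|\Psi|^2\le\tau\Delta .
\]
The error $e=\E[\bar\psi-\Psi+e'|S]$ thus has the stated size.

Finally, $\zeta_j-\psi_j$ is orthogonal to $\xi_j+\sqrt\tau N_1$, so $\sqrt\tau\,\E[\psi_jN_1^T]=\Cov(\zeta_j,\xi_j)-\E[\psi_j\xi_j^T]$. Hence $B'=-k^{-1/2}\sum_j\E[\psi_j\xi_j^T]$. Since $\|\E[\psi\xi^T]\|_*\le(\E|\psi|^2\E|\xi|^2)^{1/2}$, we get $\|B'\|_*\le\Delta/\sqrt{k\tau}$.
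\end{proof}

\section{Proof of the Outer Bound}
Consider any code of length $n$, and let $W=(W_1,\dots,W_m)$. The inputs are square integrable, so clipping them at a high level changes the error probability and the energy by arbitrarily little. By continuity of $\Phi$, we may assume that the encoders are bounded.

Nobody listens in state $m+1$, so we move those $n_2$ uses to the end. Let $X\in\mathbb R^{n_1}$ collect the inputs in the other $n_1=n-n_2$ uses. Define $V_j=aX+Z_j$ at all these times; user $j$ ignores the coordinates at which it transmits. Its input in the last $n_2$ uses is a vector $g_j=g_j(W_j,V_j)$. Then
\begin{align}\label{energy}
Y=(X,G)+Z,\qquad G=\sum_jg_j,\qquad \E|X|^2+\sum_j\E|g_j|^2\le nP .
\end{align}

Fix $\eta\in(0,\frac13]$, an integer $q\ge2$, and $\sigma,\delta\in(0,1]$. By adding at most $q$ silent users, assume $m=(q+1)k$. Put $\beta=\sqrt{1-\eta}$ and $c=a\sqrt k$, so that $c^2\to s/(q+1)$.

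Below, $o(n)$ denotes a quantity bounded by $\epsilon_mn$, where $\epsilon_m\to0$ as $m\to\infty$ with $\eta,q,\sigma,\delta$ fixed. The constants in $O(\cdot)$ may depend on $s,P,\eta,q,\sigma$, but not on $\delta$ or $m$. Neither depends on $n$ or on the code.

We use the following fact about sampling. If $\sum_{j=1}^Jw_j=0$ and $\pi$ is a uniform permutation of $[1:J]$, then for fixed vectors $x_j$,
\begin{align}\label{perm}
\E\Big|\sum_jw_{\pi(j)}x_j\Big|^2\le\frac{\sum_jw_j^2}{J-1}\sum_j|x_j|^2 .
\end{align}
It follows from $\E[w_{\pi(j)}w_{\pi(l)}]=-\sum_iw_i^2/(J(J-1))$ for $j\ne l$.

\subsection{Side Information and the Relay Matrix}
Write $Z_j=\sqrt\eta Z_j'+\beta\zeta_j$, with independent standard normal parts, and let $Z_T$ be a new standard normal vector. Define
\[
\Xi_j=aX+\sqrt\eta Z_j',\qquad T=cX+\sqrt{\eta/2}\,Z_T,\qquad \BB=(W,\Xi_1,\dots,\Xi_m,T).
\]
Thus $V_j=\Xi_j+\beta\zeta_j$.

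Partition the users uniformly at random into groups $\GG_0,\dots,\GG_q$ of size $k$, independently of everything else. All conditioning implicitly includes the partition, and all expectations and information quantities are averaged over it. A bar with index $b$ denotes $k^{-1/2}$ times the sum over $\GG_b$. For example, $\bar\Xi_b=cX+\sqrt\eta\bar Z_b'$. Let $G_b=\sum_{j\in\GG_b}g_j$, and let $\TT_b\subseteq[1:n_1]$ be the set of times at which a user of $\GG_b$ transmits. For $j\in\GG_b$ put $Z_j^\perp=Z_j'-\bar Z_b'/\sqrt k$, and define
\[
\Omega_b=(W_j,\zeta_j,Z_j^\perp)_{j\in\GG_b},\qquad
Q=(\bar\Xi_0,\dots,\bar\Xi_q,T),\qquad
\Pi=(\Omega_0,\bar\Xi_0,T,Q_{\TT_0}).
\]
The $\Omega_b$ are independent, and the inputs of group $b$ are causal functions of $\Omega_b$ and $\bar\Xi_b$. In particular, $\Pi$ determines $G_0$.

At time $i$, $Q_i$ is a Gaussian observation of $X_i$ with total squared gain $\kappa=(q+3)c^2/\eta$. Its noise is independent of $\Omega=(\Omega_0,\dots,\Omega_q)$ and of the past. Each time belongs to $\TT_0$ with probability $1/(q+1)$. The chain rule and $C(x)\le x/2$ give
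\begin{align}\label{cost}
I(\Omega;Q)\le\frac{\kappa nP}2,\qquad
I(\Omega;\Pi|\Omega_0)\le\frac{nP}2\Big(\frac{3c^2}\eta+\frac\kappa{q+1}\Big)\le\frac{3c^2nP}\eta .
\end{align}

By Bayes' rule, \emph{the $\zeta_j$ are independent given $\BB$}. Indeed, their conditional density with respect to the Gaussian prior is proportional to a product whose $j$th factor is
\[
\exp\sum_i\big(x_i\Upsilon_i-\kappa x_i^2/2\big),\qquad
\Upsilon_i=\frac c\eta\Big(\sum_{b=0}^q\bar\Xi_{bi}+2T_i\Big).
\]
The sum over $i$ runs over the times at which user $j$ transmits alone, and $x_i=x_i(W_j,\Xi_j+\beta\zeta_j)$ is its input. The conditional law of $(\zeta_j,g_j)$ does not depend on the partition. For $j\in\GG_0$, it is determined by $\Pi$.

Let $d_j=D(P_{\zeta_j|\BB}\|\gamma)$. Then
\begin{align}\label{dsum}
\sum_j\E d_j=I(\zeta_1,\dots,\zeta_m;\BB)\le I(\Omega;Q)=O(n).
\end{align}
Let $\Sigma_j=\Cov(\zeta_j|\BB)$ and $\hat\zeta_j=\Sigma_j^{-1/2}(\zeta_j-\E[\zeta_j|\BB])$. Maximum entropy and the inequality $(\sqrt x-1)^2\le x-1-\log x$ give
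\begin{align}\label{white}
\E\big[|\zeta_j-\hat\zeta_j|^2\,\big|\,\BB\big]=|\E[\zeta_j|\BB]|^2+|\Sigma_j^{1/2}-\Id|^2\le2d_j .
\end{align}

Define $A_j=\E[g_j\hat\zeta_j^T|\BB]$. Bessel's inequality gives $|A_j|^2\le\E[|g_j|^2|\BB]$. By Cauchy--Schwarz and (\ref{perm}),
\begin{align}\label{sample}
\E|\bar A_0|^2\le\frac{nP}{q+1},\qquad \E|\bar A_b-\bar A_0|^2\le\frac{2nP}{m-1}.
\end{align}
Let $A$ be $\bar A_0$ with its singular values clipped at $\log m$. It is determined by $\Pi$, and also by $\BB$. Since $\|\bar A_0-A\|_*\le|\bar A_0|^2/\log m$ and $\|\cdot\|_*\le\sqrt n\,|\cdot|$, we have
\begin{align}\label{Aprop}
q\E|A|^2\le nP,\qquad \langle\bar A_0,A\rangle\ge|A|^2,\qquad \E\|\bar A_b-A\|_*=o(n).
\end{align}
For $j\notin\GG_0$ and $b\ge1$, define the residuals
\[
f_j=g_j-\frac{AV_j}{\beta\sqrt k},\qquad F_b=\sum_{j\in\GG_b}f_j,\qquad F=\sum_{b\ge1}F_b,\qquad U_b=F_b+\sigma N_b,
\]
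where the $N_b$ are new independent noises. Put $U=(U_1,\dots,U_q)$. From now on $b$ ranges over $[1:q]$.

\subsection{Energy of the Residuals}
We claim that
\begin{align}\label{power}
\sum_{j\notin\GG_0}\E|f_j|^2\le\sum_j\E|g_j|^2-q\E|A|^2+4\sqrt\eta\,nP+o(n).
\end{align}
For $j\in\GG_b$, write
\begin{align}\label{four}
f_j=\Big(g_j-\frac{A\hat\zeta_j}{\sqrt k}\Big)-\frac{A(\zeta_j-\hat\zeta_j)}{\sqrt k}-\frac{A\bar\Xi_b}{\beta k}-\frac{\sqrt\eta\,AZ_j^\perp}{\beta\sqrt k}.
\end{align}
We sum the second moments of each term over $j\notin\GG_0$. By (\ref{sample}) and (\ref{Aprop}), the first term gives
\[
\E\sum_{j\notin\GG_0}|g_j|^2-2\sum_b\E\langle\bar A_b,A\rangle+q\E|A|^2\le\sum_j\E|g_j|^2-q\E|A|^2+o(n).
\]
The second and third terms give $O(n\log^2m/k)=o(n)$, by (\ref{dsum}), (\ref{white}) and $\E|\bar\Xi_b|^2=O(n)$.

For the fourth term, $(Z_j^\perp)_{j\notin\GG_0}$ is standard normal on a linear subspace, and its mutual information with $\Pi$ is $O(n)$ by (\ref{cost}). Talagrand's inequality couples it to a copy independent of $\Pi$, at total mean squared distance $O(n)$. The copy contributes at most $(\eta/\beta^2)q\E|A|^2\le\eta nP/\beta^2$, and the difference contributes $O(n\log^2m/k)$. The triangle inequality and $2\sqrt\eta/\beta+\eta/\beta^2\le4\sqrt\eta$ now give (\ref{power}).

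\subsection{The Residuals Do Not Reveal the Averaged Noise}
Fix $b$ and let $\Theta_u=\sqrt u\,\bar\zeta_b+N$. We claim that
\begin{align}\label{noise}
\DD\big(\Theta_t/\sqrt{1+t}\,\big|\,\BB,U_b\big)=o(n)\qquad\text{for }0<t\le\sigma^{-2}.
\end{align}
Put $\varphi_u=\E[\bar\zeta_b-\sqrt uN\,|\,\BB,U_b,\Theta_u]$. Unconditionally $\bar\zeta_b\sim\gamma$, and $\bar\zeta_b-\E[\bar\zeta_b|\Theta_u]=(\bar\zeta_b-\sqrt uN)/(1+u)$. By the I-MMSE relation and orthogonality, the left side of (\ref{noise}) equals
\begin{align}\label{integral}
n_1C(t)-I(\bar\zeta_b;\Theta_t|\BB,U_b)=\frac12\int_0^t\frac{\E|\varphi_u|^2}{(1+u)^2}\,du .
\end{align}

Condition on $\BB$, and apply Lemma 3 to the users of $\GG_b$ with
\[
\xi_j=\Big(\sqrt{u/k}\,\zeta_j,\ \sigma^{-1}(g_j-A\zeta_j/\sqrt k)\Big)
\]
and noise $\mathbf N=(N,N_b)$. Given $\BB$, observing $S$ is equivalent to observing $(\Theta_u,U_b)$. By (\ref{dsum}) and the bounds on the first two terms of (\ref{four}), $\E\Delta=O(n)$. This estimate and those below are uniform in $0<u\le\sigma^{-2}$.

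In the matrix $B$ of Lemma 3, replace the first argument $\zeta_j$ of each covariance by $\hat\zeta_j$. By (\ref{white}), this changes $B$ by at most $\Delta/\sqrt k$ in nuclear norm. The result is the block matrix
\[
\big(\sqrt u\,K,\ \ \sigma^{-1}(\bar A_b^T-KA^T)\big),\qquad K=\frac1k\sum_{j\in\GG_b}\Sigma_j^{1/2}.
\]
Again by (\ref{white}), $\E|K-\Id|^2=O(n/k)$. Hence $\E\|K-\Id\|_*$ and $\E\|(K-\Id)A^T\|_*$ are $o(n)$. Together with (\ref{Aprop}), this shows that $\Gamma=B+B'-(\sqrt u\,\Id,0)$ satisfies $\E\|\Gamma\|_*=o(n)$.

The mean term is also small. For $j\ne l$, conditional independence gives $\E\langle\E[\zeta_j|\BB],\E[\zeta_l|\BB]\rangle=\E\langle\zeta_j,\zeta_l\rangle=0$. So $\E|\E[\bar\zeta_b|\BB]|^2=O(n/k)$ by (\ref{white}). Lemma 3 therefore yields
\begin{align}\label{phi}
\varphi_u=\Gamma\,\E[\mathbf N|\BB,S]+e,\qquad \E|e|^2=o(n).
\end{align}

On the other hand, $\varphi_u=(\Theta_u-(1+u)\E[N|\BB,S])/\sqrt u$. Hence $\E[\mathbf N\varphi_u^T|\BB]$ has operator norm at most $(2+u)/\sqrt u$. Taking the inner product of (\ref{phi}) with $\varphi_u$, and using $2\langle\varphi_u,e\rangle\le|\varphi_u|^2+|e|^2$, gives
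\[
\E|\varphi_u|^2\le\E|e|^2+\frac{2(2+u)}{\sqrt u}\,\E\|\Gamma\|_*\le\frac{o(n)}{\sqrt u}.
\]
Substituting in (\ref{integral}) proves (\ref{noise}).

\subsection{The Residuals of Different Groups Are Nearly Independent}
We claim that
\begin{align}\label{tc}
\sum_bh(U_b|\Pi)-h(U|\Pi)=o(n).
\end{align}
Let $\JJ_b=[1:n_1]\setminus(\TT_0\cup\TT_b)$ and $\HH_b=(\Omega_0,A,U_b,Q_{\TT_0\cup\TT_b},X_{\JJ_b})$.

We first transfer (\ref{noise}) to the other part of the noise. Put $N^\circ=\beta\bar Z_b'-\sqrt\eta\,\bar\zeta_b$. At times in $\JJ_b$, the noise of a user $j\in\GG_b$ enters $\HH_b$ only through $Z_j$, and $Z_T$ does not enter it at all. So on $\JJ_b$, both $N^\circ$ and $Z_T$ are independent of $(\HH_b,\bar Z_b)$. Now
\[
\bar Z_b'=\sqrt\eta\,\bar Z_b+\beta N^\circ,\qquad \bar\zeta_b=\beta\bar Z_b-\sqrt\eta\,N^\circ .
\]
Take $t=\eta/(1-2\eta)\le1$. On $\JJ_b$, the vectors $\bar Z_b'$ and $\Theta_t/\sqrt{1+t}$ are then both $\sqrt\eta\,\bar Z_b$ plus independent Gaussian noise of variance $\beta^2$. They therefore have the same law given $\HH_b$.

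Furthermore, $\HH_b$ is a function of $\BB$, $U_b$ and $(\zeta_j)_{j\notin\GG_b}$. The last of these is independent of $(\Theta_t,U_b)$ given $\BB$. Thus (\ref{noise}) and data processing give
\begin{align}\label{noise2}
\DD(\bar Z'_{b,\JJ_b}|\HH_b)=o(n).
\end{align}

Next we factor the density of $(Q,U)$ given $\Omega_0$. For $v\in\mathbb R^{\JJ_b}$ and a value $\omega$ of $\Omega_b$, run the encoders of group $b$ on $\omega$ and on $\bar\Xi_b$ with its coordinates in $\JJ_b$ replaced by $v$. Call the resulting inputs $x_i(\omega,v)$ and the resulting residual $F_b(\omega,v)$, with $A$ held fixed. Define
\[
\ell_b(v)=\int p_\sigma\big(U_b-F_b(\omega,v)\big)\prod_{i\in\TT_b}p\big(Q_i|x_i(\omega,v)\big)\,P_{\Omega_b}(d\omega).
\]
Here $p_\sigma$ is the density of $\sigma N_b$, and $p(\cdot|x)$ is the Gaussian density of $Q_i$ given $X_i=x$. The function $\ell_b$ is determined by $\HH_b$. It is positive and bounded. By Jensen's inequality its logarithm has a quadratic lower bound in $(Q,U_b,v)$, so the logarithms below are integrable.

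Since the $\Omega_b$ are independent, the density of $(Q,U)$ is
\[
\prod_{i\in\TT_0}p(Q_i|X_i)\ \prod_b\ell_b(\bar\Xi_{b,\JJ_b}).
\]
Call this law $\mathbb P$. Now consider a modified network. At each time $i\in\JJ_b$, group $b$ uses $T_i$ plus fresh private $N(0,\eta/2)$ noise in place of $\bar\Xi_{bi}$. The matrix $A$ remains the same function of $\Pi$. This network is causal, and the law $\widetilde{\mathbb P}$ of $(Q,U)$ in it has density
\[
\prod_{i\in\TT_0}p(Q_i|X_i)\ \prod_b\tilde\ell_b(T_{\JJ_b}),\qquad
\tilde\ell_b(v)=\int\ell_b(v+\sqrt{\eta/2}\,z)\,\gamma(dz).
\]
Given $\Pi$, the first product is constant and the $b$th factor involves only $(Q_{\TT_b},U_b)$. So the $U_b$ are independent given $\Pi$ under $\widetilde{\mathbb P}$. The left side of (\ref{tc}) is the least conditional divergence from a product law, and it is therefore at most
\[
\E D(\mathbb P\|\widetilde{\mathbb P})=\sum_b\E\log\frac{\ell_b(\bar\Xi_{b,\JJ_b})}{\tilde\ell_b(T_{\JJ_b})}.
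\]

To bound the $b$th term, condition on $\HH_b$ and put $\ell(z)=\ell_b(cX_{\JJ_b}+\sqrt\eta\,z)$. The variational formula for divergence gives
\[
\E[\log\ell_b(\bar\Xi_{b,\JJ_b})|\HH_b]\le2D(P_{\bar Z'_{b,\JJ_b}|\HH_b}\|\gamma)+2\log\int\sqrt\ell\,d\gamma .
\]
Since $Z_T$ on $\JJ_b$ is independent of $\HH_b$, inequality (\ref{borell}) gives
\[
\E[\log\tilde\ell_b(T_{\JJ_b})|\HH_b]\ge2\log\int\sqrt\ell\,d\gamma .
\]
Subtracting and using (\ref{noise2}) proves (\ref{tc}).

\subsection{The Residuals Do Not Combine Coherently}
For $u\le\delta$, add fresh independent noise of variance $1-u\sigma^2$ to each $\sqrt u\,U_b$. This produces $L_b=\sqrt u\,F_b+N_b'$. Put $L=(L_1,\dots,L_q)$ and $\hat F_b=\E[F_b|\Pi,L]$. By data processing, (\ref{tc}) also holds for $L$. At $u=\delta$, the I-MMSE relation rewrites this as
\[
\frac12\int_0^\delta\sum_b\E\big|\hat F_b-\E[F_b|\Pi,L_b]\big|^2\,du=o(n).
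\]
Fix $u\in[\delta/2,\delta]$ at which the integrand is $o(n)$.

Let $b\ne b'$. The error $F_b-\hat F_b$ is orthogonal to $L_{b'}$ and $\hat F_{b'}$, and $N_{b'}'$ is independent of $(F_b,\Pi,L_b)$. Hence
\[
\E\langle F_b-\hat F_b,F_{b'}-\hat F_{b'}\rangle
=u^{-1/2}\,\E\big\langle\hat F_b-\E[F_b|\Pi,L_b],\,N_{b'}'\big\rangle=o(n).
\]
It follows that
\[
\Var(F|\Pi,L)=\sum_b\Var(F_b|\Pi,L)+o(n)\le\frac1q\Var(F|\Pi,L)+\sum_b\E|F_b-F/q|^2+o(n).
\]
The $f_j$ depend on the partition only through $\GG_0$. Apply (\ref{perm}) to the remaining $qk$ users, with weights $\mathbf 1\{j\in\GG_b\}-1/q$. This bounds the last sum by $(1-\frac1q)\frac{qk}{qk-1}\sum_{j\notin\GG_0}\E|f_j|^2$. Consequently,
\begin{align}\label{var}
\Var(F|\Pi,L)\le\sum_{j\notin\GG_0}\E|f_j|^2+o(n).
\end{align}

Revealing $L$ costs little. We have $F_b-G_0=(G_b-G_0)-A\bar V_b/\beta$. Here $\E|G_b-G_0|^2=O(n)$ by (\ref{perm}), and $\E|\bar V_b|^2=O(n)$. By (\ref{size}), $\sz{F_b-G_0}=O(n)$. Since $\Pi$ determines $G_0$, Lemma 2 gives
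\begin{align}\label{Lcost}
I(W;L|\Pi)\le\sum_bI(F_b;L_b|\Pi)\le\sqrt\delta\sum_b\sz{F_b-G_0}=O(\sqrt\delta\,n).
\end{align}

\subsection{Reduction to the Linear Channel}
Define
\[
\tilde X=\frac1{qc}\sum_b\bar\Xi_b,\qquad \zeta=\frac1{\sqrt q}\sum_b\bar\zeta_b,\qquad s'=\frac{qc^2}{\beta^2},\qquad \rho^2=\frac\eta{qc^2}.
\]
Then $\E|\tilde X-X|^2\le\rho^2n$, and the definition of the residuals gives the identity
\[
G=G_0+F+\sqrt q\,A(\sqrt{s'}\tilde X+\zeta).
\]

Let $\mathcal F=(\BB,\Omega_0,U,L)$, which determines $W$, $\Pi$ and $\tilde X$. Given $\mathcal F$, the $\bar\zeta_b$ are independent, and each has the same law as given $(\BB,U_b)$. Summing (\ref{noise}) over $b$ at $t=\sigma^{-2}$, and applying data processing, gives
\[
\DD\big((\zeta+\sigma N)/\sqrt{1+\sigma^2}\,\big|\,\mathcal F\big)=o(n).
\]
The vector in this expression is within mean squared distance $\sigma^2n$ of $\zeta$. Talagrand's inequality therefore provides $\zeta^*\sim\gamma$, independent of $\mathcal F$, with $\E|\zeta^*-\zeta|^2\le\sigma^2n+o(n)$. The coupling does not involve the destination noise $Z$. Set
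\[
Y'=\Big(\tilde X,\ G_0+\sum_bU_b+\sqrt q\,A(\sqrt{s'}\tilde X+\zeta^*)\Big)+Z .
\]

With side information $(\Pi,L)$, (\ref{size}) and (\ref{Aprop}) give $\sz{Y'-Y}\le\epsilon n$, where $\epsilon=\rho+\sigma(\sqrt q+\sqrt P)+o(1)$. We apply Lemma 2, and then Lemma 1 conditionally on $(\Pi,L)$ with $M=\sqrt q\,A$. Since $(\zeta^*,Z)$ is independent of $\mathcal F$ and $\Phi$ is concave,
\begin{align}\label{main}
I(W;Y|\Pi,L)\le I(W;Y'|\Pi,L)+\tfrac32n\epsilon^{2/3}\le n\Phi(s',P')+\tfrac32n\epsilon^{2/3},
\end{align}
where $nP'=\E|\tilde X|^2+\Var(\sum_bU_b|\Pi,L)+q\E|A|^2$.

By (\ref{power}) and (\ref{var}), $\Var(F|\Pi,L)\le4nP+o(n)$. Also $\E|\sum_bU_b-F|^2\le q\sigma^2n$. Combining (\ref{energy}), (\ref{power}) and (\ref{var}) with the triangle inequality gives
\[
P'\le P+4\sqrt\eta\,P+2\rho\sqrt P+\rho^2+4\sigma\sqrt{qP}+q\sigma^2+o(1).
\]

Finally,
\[
I(W;Y)\le I(W;\Omega_0)+I(W;\Pi|\Omega_0)+I(W;L|\Pi)+I(W;Y|\Pi,L),
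\]
and $I(W;\Omega_0)=H(W)/(q+1)$. We use Fano's inequality with (\ref{cost}), (\ref{Lcost}) and (\ref{main}), and let $n\to\infty$. This gives
\[
\frac q{q+1}\,C_m\le\Phi(s',P')+\frac{3c^2P}\eta+O(\sqrt\delta)+\tfrac32\epsilon^{2/3},
\]
with $P'$ replaced by its upper bound. Let $m\to\infty$, $\delta\to0$, $\sigma\to0$ and $q\to\infty$, in this order. With $\rho_0=\sqrt{\eta/s}$, we obtain
\[
\limsup_{m\to\infty}C_m\le\Phi\Big(\frac s{1-\eta},\ P+4\sqrt\eta\,P+2\rho_0\sqrt P+\rho_0^2\Big)+\tfrac32\rho_0^{2/3}.
\]
Letting $\eta\to0$ proves Theorem 2.\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{willems}
F.~M.~J. Willems, E.~C. van~der Meulen, and J.~P.~M. Schalkwijk, ``Achievable rate region for the multiple-access channel with generalized feedback,'' in \emph{Proc. Allerton Conf.}, 1983, pp. 284--292.

\bibitem{sea}
A.~Sendonaris, E.~Erkip, and B.~Aazhang, ``User cooperation diversity, Part I,'' \emph{IEEE Trans. Commun.}, vol.~51, no.~11, pp. 1927--1938, 2003.

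\bibitem{av}
A.~Abu Al~Haija and M.~Vu, ``Achievable rates and outer bound for the half-duplex MAC with generalized feedback,'' arXiv:1108.0024, 2011.

\bibitem{av2}
A.~Abu Al~Haija and M.~Vu, ``Rate maximization for half-duplex multiple access with cooperating transmitters,'' arXiv:1203.1588, 2012.

\bibitem{tun}
D.~Tuninetti, ``The capacity of the Gaussian cooperative two-user multiple access channel to within a constant gap,'' arXiv:1209.4238, 2012.

\bibitem{hw}
A.~P. Hekstra and F.~M.~J. Willems, ``Dependence balance bounds for single-output two-way channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, pp. 44--53, 1989.

\bibitem{tu}
R.~Tandon and S.~Ulukus, ``Dependence balance based outer bounds for Gaussian networks with cooperation and feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~7, pp. 4063--4086, 2011.

\bibitem{gk}
A.~Gohari and G.~Kramer, ``Dependence balance and capacity bounds for multiterminal communication and wiretap channels,'' arXiv:2009.14814.

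\bibitem{gv}
M.~Gastpar and M.~Vetterli, ``On the capacity of large Gaussian relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~3, pp. 765--779, 2005.

\bibitem{nd}
U.~Niesen and S.~N. Diggavi, ``The approximate capacity of the Gaussian $N$-relay diamond network,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013, arXiv:1008.3813.

\bibitem{lo}
J.~Liu and A.~\"Ozg\"ur, ``Capacity upper bounds for the relay channel via reverse hypercontractivity,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.

\bibitem{egn}
A.~El~Gamal, A.~Gohari, and C.~Nair, ``A strengthened cutset upper bound on the capacity of the relay channel and applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022, arXiv:2101.11139.

\bibitem{nbk}
R.~U. Nabar, H.~B\"olcskei, and F.~W. Kneub\"uhler, ``Fading relay channels: Performance limits and space-time signal design,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~22, no.~6, pp. 1099--1109, 2004.

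\bibitem{emz}
A.~El~Gamal, M.~Mohseni, and S.~Zahedi, ``Bounds on capacity and minimum energy-per-bit for AWGN relay channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~4, pp. 1545--1561, 2006.

\bibitem{schein}
B.~Schein, ``Distributed coordination in network information theory,'' Ph.D. dissertation, MIT, 2001.

\bibitem{pw}
Y.~Polyanskiy and Y.~Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~7, pp. 3992--4002, 2016.

\bibitem{eldan}
R.~Eldan, ``Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation,'' \emph{Probab. Theory Relat. Fields}, vol.~176, pp. 737--755, 2020.

\bibitem{abbn}
S.~Artstein, K.~Ball, F.~Barthe, and A.~Naor, ``Solution of Shannon's problem on the monotonicity of entropy,'' \emph{J. Amer. Math. Soc.}, vol.~17, pp. 975--982, 2004.

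\bibitem{gsv}
D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, pp. 1261--1282, 2005.

\bibitem{tal}
M.~Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol.~6, pp. 587--600, 1996.

\bibitem{borell}
C.~Borell, ``Positivity improving operators and hypercontractivity,'' \emph{Math. Z.}, vol.~180, pp. 225--234, 1982.

\end{thebibliography}
\end{document}
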